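\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\PP}{\mathbb P}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}
\title{Admissible improved estimation of the differential entropy of a multivariate Gaussian distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct estimators of the entropy of a $p$-variate normal law with unknown mean that dominate the best affine equivariant estimator, are generalized Bayes, and are admissible among all estimators. The first construction is variational. It applies to every dimension and sample size, to a mean matrix, and to strictly convex losses of at most exponential growth. It retains any prescribed fraction, less than one, of the risk reduction of any given improved estimator. The second construction is an explicit hierarchical prior for the quadratic and linex losses. Its generalized Bayes estimator is admissible and has strictly smaller risk than the best affine equivariant estimator at every parameter point, once the sample size exceeds a fixed polynomial in the dimensions and the linex parameter.
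\end{abstract}

\section{Introduction}
Differential entropy, the expectation of minus the logarithm of the density, quantifies the uncertainty in a continuous distribution. For a $p$-variate normal law with covariance matrix $\Sigma$ it equals
\[
\frac p2\{1+\ln(2\pi)\}+\frac12\ln|\Sigma| .
\]
Its estimation, which is needed for instance in the study of molecular systems, thus reduces to that of $\theta=\ln|\Sigma|$.

Stein \cite{stein} discovered that the best affine equivariant estimator (BAEE) of a normal variance can be improved by using the sample mean. Brewster and Zidek \cite{bz} found a generalized Bayes improvement, whose admissibility was proved by Proskin \cite{proskin}. Improved estimators of $|\Sigma|$ were given by Shorrock and Zidek \cite{sz} and by Iliopoulos and Kourouklis \cite{ik}. For $\theta$ under quadratic loss, Misra, Singh and Demchuk \cite{msd} obtained a Stein-type improvement and a generalized Bayes improvement of Brewster--Zidek type. They left the construction of an admissible estimator as an open problem, as recalled by Cai, Liang and Zhou \cite{clz}. Kourouklis \cite{kour} treats entropy in models with one scale parameter. The closest work is that of Mondal and Patra \cite{mp}. They consider convex losses and a mean matrix, and their main result is a generalized Bayes estimator of Brewster--Zidek type that dominates the BAEE under linex loss. These papers do not exhibit an admissible improvement for $p\ge2$. Complete class theorems imply that one exists, but by themselves they neither identify it nor provide a prior for it.

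We observe independent matrices
\[
X\ (p\times q)\sim N(\mu,\Sigma\otimes I_q),\qquad S\sim W_p(n,\Sigma),\qquad n\ge p,\quad q\ge1,
\]
the columns of $X$ being independent with covariance matrix $\Sigma$. A normal sample of size $n+1$ gives $q=1$. Write
\[
\omega=(\mu,\Sigma),\quad \lambda=\tr(\mu'\Sigma^{-1}\mu),\quad \alpha=n/2,\quad \alpha_i=(n-i+1)/2 .
\]
The risk is $R(\delta,\omega)=E_\omega L(\delta-\theta)$, where $L$ satisfies the following conditions.
\begin{itemize}
\item[(A1)] $L$ is continuously differentiable and strictly convex, with minimum $L(0)=0$.
\item[(A2)] $|L'(t)|\le K(e^{b_1t}+e^{-b_2t})$ for some $K$, $b_1>0$ and $0<b_2<\alpha_p$.
\end{itemize}
By Jensen's inequality, randomized estimators need not be considered. We identify estimators that agree almost everywhere. Admissibility always refers to the class of all estimators.

Section \ref{s2} recalls the BAEE. In Section \ref{s3} we obtain admissible generalized Bayes estimators that dominate it, for all $p,q,n$ and $L$ as above (Theorem \ref{general}). Section \ref{s4} defines an explicit prior for the quadratic and linex losses. For $n$ polynomially large, its generalized Bayes estimator is shown to dominate the BAEE in Section \ref{s5} (Theorem \ref{dom}) and to be admissible in Section \ref{s6} (Theorem \ref{adm}). Section \ref{s7} concludes.

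\section{Best affine equivariant estimator}\label{s2}
The BAEE is $\delta_0=\ln|S|+c_0$; see \cite{msd,mp}. Its error $Z=\delta_0-\theta$ is distributed as $\ln|W|+c_0$ with $W\sim W_p(n,I)$, and $c_0$ solves $EL'(Z)=0$. Its risk is a constant $R_0$, which is finite by (A2).

\begin{example}\label{linex}\rm
For $a>-\alpha_p$ let
\[
L(t)=\frac{e^{at}-at-1}{a^2},\qquad \psi_a(x)=\frac1a\ln\frac{\Gamma(x+a)}{\Gamma(x)} .
\]
All formulas are read as limits at $a=0$, where $L(t)=t^2/2$ and $\psi_0$ is the digamma function. Then $c_0=-p\ln2-\sum_i\psi_a(\alpha_i)$, and
\begin{equation}\label{add}
L(x+y)=L(x)+L(y)+L'(x)L'(y).
\end{equation}
\end{example}

We need one improvement whose gain decays only polynomially in $\lambda$.

\begin{lemma}\label{slater}
There are an estimator $\delta_2$ and $c>0$ such that $R(\delta_2,\omega)\le R_0-c/(1+\lambda)$ for all $\omega$.
\end{lemma}
\pf Let $X_1$ be the first column of $X$. Put $U=X_1'\Sigma^{-1}X_1$ and $V=U/(X_1'S^{-1}X_1)$. Then $U\sim\chi^2_p(\lambda_1)$ with $\lambda_1\le\lambda$. The Bartlett decomposition, applied given $X_1$, shows that $V\sim\chi^2_{n-p+1}$ and that $U$, $V$ and $Z-\ln V$ are independent. Consider the statistic
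\[
T=(1+X_1'S^{-1}X_1)^{-1}=\frac V{U+V}\le\frac{1+V}{1+U}.
\]
The function $\phi(u)=E[L'(Z)V/(u+V)]$ is a covariance of two strictly increasing functions of $V$, so it is positive. It is continuous, and $u\phi(u)\to E[L'(Z)V]>0$ as $u\to\infty$. Hence $\phi(u)\ge c_1/u$ for $u\ge1$, and
\[
E[L'(Z)T]\ge c_1P(U\ge1)^2/EU\ge c_2/(1+\lambda_1).
\]
Chebyshev's inequality gives $E(1+U)^{-1}\le c_3/(1+\lambda_1)$. For $t>0$, convexity gives $L(Z)-L(Z-tT)\ge tTL'(Z-t)$. Therefore
\[
R_0-R(\delta_0-tT,\omega)\ge\frac t{1+\lambda_1}\Big(c_2-c_3E\big[(1+V)\{L'(Z)-L'(Z-t)\}\big]\Big).
\]
The last expectation does not depend on $\omega$ and tends to $0$ with $t$. \epf

\section{Admissible improvement over the BAEE}\label{s3}
We use the restricted Bayes principle of Hodges and Lehmann \cite{hl}. The point to be proved is that the solution has a prior. Lemma \ref{slater} will prevent the approximating posteriors from escaping to infinity.

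\begin{theorem}\label{general}
Assume (A1) and (A2). Let $\delta_1$ be any estimator with $R(\delta_1,\cdot)\le R_0$, let $0\le\varrho<1$, and fix a parameter point $\omega_0$. Among the estimators satisfying
\begin{equation}\label{constr}
R_0-R(\delta,\omega)\ge\varrho\{R_0-R(\delta_1,\omega)\}\quad\text{for all }\omega,
\end{equation}
exactly one minimizes $R(\delta,\omega_0)$. This estimator is generalized Bayes, is admissible, and dominates $\delta_0$.
\end{theorem}
\pf Write (\ref{constr}) as $R(\delta,\cdot)\le\bar R$, where $\bar R=\varrho R(\delta_1,\cdot)+(1-\varrho)R_0$. By Lemma \ref{slater} and convexity, $\tilde\delta=\varrho\delta_1+(1-\varrho)\delta_2$ satisfies
\begin{equation}\label{strict}
R(\tilde\delta,\omega)\le\bar R(\omega)-(1-\varrho)c/(1+\lambda).
\end{equation}
Choose $\omega_1,\omega_2,\dots$ so that the points $(\omega_i,\bar R(\omega_i))$ are dense in the graph of $\bar R$. Risk functions are lower semicontinuous by Fatou's lemma, so it suffices to impose (\ref{constr}) at the $\omega_i$. Let $V$ be the infimum of $R(\delta,\omega_0)$ under all these constraints, and $V_j\le V$ the infimum under the first $j$ of them.

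The latter is a convex problem, and (\ref{strict}) is Slater's condition. The Lagrange multiplier theorem \cite[Section 8.3]{luen} gives $t_{ij}\ge0$ with
\begin{equation}\label{lagr}
V_j=\inf_\delta\Big[R(\delta,\omega_0)+\sum_{i=1}^jt_{ij}\{R(\delta,\omega_i)-\bar R(\omega_i)\}\Big].
\end{equation}
Let $\pi_j$ put mass $1$ at $\omega_0$ and mass $t_{ij}$ at $\omega_i$. Its Bayes estimator $\delta^{(j)}$ is unique and bounded. If $\delta$ satisfies the first $j$ constraints, then by (\ref{lagr}) its Bayes risk exceeds that of $\delta^{(j)}$ by at most $R(\delta,\omega_0)-V_j$. By strict convexity of the posterior loss, a minimizing sequence therefore has a subsequence converging almost everywhere to $\delta^{(j)}$. By Fatou's lemma, $\delta^{(j)}$ satisfies the first $j$ constraints and $R(\delta^{(j)},\omega_0)\le V_j$.

Inserting $\tilde\delta$ in (\ref{lagr}) and using $V_j\ge0$, we find
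\[
\int(1+\lambda)^{-1}\,d\pi_j\le1+R_0/\{(1-\varrho)c\}.
\]
Along a subsequence, the measures $(1+\lambda)^{-1}\pi_j$ thus converge, on continuous functions vanishing at infinity, to a finite measure $(1+\lambda)^{-1}\pi^*$ with $\pi^*\{\omega_0\}\ge1$.

Fix the data and $d\in\mathbb R$. Let $\Theta=\Sigma^{-1}$ and let $p_\omega$ be the likelihood. Since $S$ is positive definite and $\lambda\le2\tr\Theta(X-\mu)(X-\mu)'+2\tr\Theta XX'$, there are $K',c'>0$ with
\[
(1+\lambda)L(d-\theta)p_\omega\le K'\big(|\Theta|^{b_1}+|\Theta|^{-b_2}\big)|\Theta|^{(n+q)/2}e^{-c'(\tr\Theta+\lambda)} .
\]
Where the right side exceeds a given positive number, $\tr\Theta$, $\lambda$ and $|\Theta|^{-1}$ are bounded. So the left side vanishes at infinity in the parameter space. Consequently, along the subsequence,
\[
\int L(d-\theta)p_\omega\,d\pi_j\longrightarrow\int L(d-\theta)p_\omega\,d\pi^*<\infty .
\]
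These functions of $d$ are strictly convex and coercive, so their minimizers converge. That is, $\delta^{(j)}$ converges pointwise to the generalized Bayes estimator $\delta^*$ of $\pi^*$. By Fatou's lemma, $\delta^*$ satisfies all the constraints and $R(\delta^*,\omega_0)\le V$.

The average of two different minimizers would satisfy (\ref{constr}) and have smaller risk at $\omega_0$, so $\delta^*$ is the only minimizer. Any estimator at least as good as $\delta^*$ is also a minimizer, so $\delta^*$ is admissible. Finally, $R(\delta^*,\cdot)\le R_0$, and $V<R_0$ by (\ref{strict}). \epf

\begin{example}\rm
Let $\delta_1$ be the Brewster--Zidek-type estimator of \cite{msd} (quadratic loss) or \cite{mp} (linex loss), and let $\varrho=0.99$. We get an admissible generalized Bayes estimator with at least $99\%$ of the risk reduction of $\delta_1$ at every parameter point.
\end{example}

\section{Explicit generalized Bayes estimator under linex loss function}\label{s4}
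From now on $L$ is the loss of Example \ref{linex}, the quadratic case $a=0$ included. Write $P\circ V=P^{1/2}VP^{1/2}$ for positive definite matrices. Let $\Phi_\kappa$ be the zonal polynomial of the partition $\kappa=(\kappa_1,\dots,\kappa_p)$, normalized by $\Phi_\kappa(I)=1$. We use the following facts from \cite[Chapter 7]{muir}. The $\Phi_\kappa$ span the symmetric polynomials in the eigenvalues, and $(\tr V/p)^j$ is a convex combination of those of degree $j$. If $B$ has an orthogonally invariant law and $z>-\alpha_p$, then
\begin{equation}\label{zonal}
E\Phi_\kappa(P\circ B)=\Phi_\kappa(P)E\Phi_\kappa(B),\qquad
E\big[|W|^z\Phi_\kappa(W)\big]=\prod_i\frac{2^{\kappa_i+z}\Gamma(\alpha_i+\kappa_i+z)}{\Gamma(\alpha_i)} .
\end{equation}

Our prior uses a substitute for fractional powers of the matrix beta law. In the proof below, Step 2 is the usual computation for P\'olya ensembles \cite{fkk}. Step 3 is a polynomial form of Flensted-Jensen's passage from a complex group to its real form \cite{fj}.

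\begin{lemma}\label{beta}
Let $c\ge0$, $\tau\ge pc$ and $x_i=x_1-(i-1)/2$, with $x_p>0$. Put $Q(x)=x^{-p}e^{-\tau\psi_c(x)}$. There is a unique orthogonally invariant law on the real symmetric matrices $0\prec B\preceq I$ such that
\begin{equation}\label{Bmom}
E\big[|B|^z\Phi_\kappa(B)\big]=\prod_{i=1}^p\frac{Q(x_i+\kappa_i+z)}{Q(x_i)}\qquad\text{for all $\kappa$ and }z>-x_p .
\end{equation}
\end{lemma}
\pf Uniqueness holds because a bounded law is determined by its moments. Let $\chi_\nu$ denote the Schur polynomials in $p$ variables. Call $\sum b_\nu\chi_\nu$ a positive series if all $b_\nu\ge0$. Products of positive series are positive, by the Littlewood--Richardson rule. The classical expansions of $e^{t\tr Y}$ for $t\ge0$, and of $|I-Y|^{-t}$ for $t\ge p$ and $\|Y\|<1$, are positive. For Hermitian $T\succ0$, integration over the Hermitian $Y\succ0$ gives
\[
\int e^{-\tr TY}\chi_\nu(Y)\,dY=c_\nu|T|^{-p}\chi_\nu(T^{-1}),\qquad c_\nu>0 .
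\]
See \cite[Chapters XI and XII]{fk} for these formulas.

\emph{Step 1.} For $l\ge0$ let $\mathcal C_l$ consist of the finite functions of $T\succ0$ that equal $|T+lI|^{-p}$ times a positive series in $(T+lI)^{-1}$. They are the Laplace transforms of $e^{-l\tr Y}$ times a positive series in $Y$. By the second description, $\mathcal C_l\subset\mathcal C_{l'}$ for $l\le l'$. By the first, $\mathcal C_l$ is closed under multiplication by convergent positive series in $(T+lI)^{-1}$.

Let $\phi(y)=(1-cy)^{-\tau/c}$, or $e^{\tau y}$ if $c=0$. Gauss's product for the gamma function gives
\[
Q(x)=\lim_{N\to\infty}Q_N(x),\qquad Q_N(x)=N^{-\tau}x^{-p}\prod_{l=0}^N\phi\Big(\frac1{x+c+l}\Big).
\]
Let $t_i$ be the eigenvalues of $T$. Start from $|T|^{-p}\in\mathcal C_0$ and insert the factors in the order $l=0,1,\dots,N$. This shows that $\prod_iQ_N(t_i)\in\mathcal C_{c+N}$. By the continuity theorem for Laplace transforms, $\prod_iQ(t_i)=\int e^{-\tr TY}\rho(dY)$ for a unitarily invariant positive measure $\rho$ on $\{Y\succeq0\}$.

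\emph{Step 2.} Let $y_j$ be the eigenvalues of $Y$, and $H=\operatorname{diag}(e^{-y_j/2})$. By the Harish-Chandra--Itzykson--Zuber formula, the unitary average $\mathcal I(t,y)$ of $e^{-\tr TY}$ is a constant times $\det(e^{-t_iy_j})/\prod_{i<j}(t_i-t_j)(y_i-y_j)$. Since $2x_i=2x_p+p-i$, Weyl's character and dimension formulas give
\[
\frac{\mathcal I((x_i+\kappa_i+z)_i,y)}{\mathcal I(x,y)}=|H|^{2z}\frac{\chi_{2\kappa}(H)}{\chi_{2\kappa}(I)} .
\]
Give $Y$ the law proportional to $\mathcal I(x,y)\rho(dY)$. The expectation of the last display is then the right side of (\ref{Bmom}).

\emph{Step 3.} Let $\mathsf U$ be an independent Haar unitary matrix, with transpose $\mathsf U'$, and let $A=H^{1/2}\mathsf U\mathsf U'H^{1/2}$. Take $B$ orthogonally invariant with the eigenvalues of $AA^*$. Then $0\prec B\preceq I$ and $|B|=|H|^2$.

The polynomials in a complex symmetric matrix contain an irreducible module for $GL(p,\mathbb C)$, acting by congruence, with character $\chi_{2\kappa}$. An orthonormal basis $(e_j)$ of it for the unitarily invariant inner product satisfies $\sum_j|e_j(A)|^2=\mathrm{const}\cdot\Phi_\kappa(AA^*)$ \cite[Chapter XI]{fk}. By Schur's lemma, $E|e(\mathsf U\mathsf U')|^2$ is proportional to $\|e\|^2$ on this module. Hence $E[\Phi_\kappa(B)\mid H]$ is proportional to the squared Hilbert--Schmidt norm of the action of $H^{1/2}$, which is $\chi_{2\kappa}(H)$. Setting $H=I$ shows that the constant is $1/\chi_{2\kappa}(I)$. This proves (\ref{Bmom}). \epf

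Put
\[
k=pq,\qquad h=k/2,\qquad \beta=(p+q)/2,\qquad \epsilon=10^{-6}k^{-5},\qquad \Delta=a/\alpha .
\]
For $s\ge-|\Delta|$ let $B_s$ have the law of Lemma \ref{beta} with
\[
c=|a|,\qquad x_i=\alpha_i+\min(a,0),\qquad \tau=\alpha s+(p+1)|a| .
\]
Let $\ell$ be the measure on $[0,\infty)$ with density $1-\epsilon e^{-s}$ and an atom of mass $100\epsilon$ at $0$. The prior $\pi$ is the distribution of $(\mu,\Sigma)$ in the hierarchy
\begin{equation}\label{prior}
\begin{gathered}
(\xi,s)\sim d\xi\,\ell(ds)\ \text{ on }\mathbb R\times[0,\infty),\qquad \Xi\sim W_p(p,e^{-\xi}I),\\
\Sigma=\Xi^{-1}\circ B_s,\qquad \mu\sim N\big(0,(\Xi^{-1}-\Sigma)\otimes I_q\big),
\end{gathered}
\end{equation}
where $B_s$ is independent of $\Xi$.

\begin{remark}\rm
For $q=1$, the prior of \cite{mp} is obtained by taking $\epsilon=0$, replacing $B_s$ by $e^{-s}I$, and giving $\Xi$ the invariant measure. In (\ref{prior}) only two real variables are improper, which will yield admissibility. The law of $B_s$ is chosen to make the identity (\ref{ident}) below exact.
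\end{remark}

To compute the posterior, let $\bar W=W/n$ be independent of $B_s$, and put $U_s=\bar W\circ B_s$. For fixed $X\ne0$ and any $P\succ0$ define
\[
w=w(P)=\tfrac12\tr(PXX'),\qquad g(P)=|P|^\beta(\tr P)^{-p^2/2}e^{-w(P)} .
\]
Let $g_\xi(P)$ be $g(P)$ times the density of $\ln\chi^2_{p^2}$ at $\xi+\ln\tr P$. Thus
\begin{equation}\label{gxi}
g=\int g_\xi\,d\xi,\qquad g_\xi(P)\propto e^{p^2\xi/2}|P|^\beta\exp\{-\tfrac12\tr P(e^\xi I+XX')\}.
\end{equation}
After $\mu$ is integrated out, $X\sim N(0,\Xi^{-1}\otimes I_q)$. So $g_\xi(\Xi)$ is proportional to the density of $(\Xi,X)$ with respect to $d^*\Xi\,dX$, where $d^*\Xi=|\Xi|^{-(p+1)/2}d\Xi$. Write $\Xi=AA'$ and use right invariance of Haar measure on $GL(p,\mathbb R)$. This shows that drawing $\Xi$ from $d^*\Xi$ and setting $\Theta=\Sigma^{-1}=\Xi\circ B_s^{-1}$ is the same as drawing $\Theta$ from $d^*\Theta$ and setting $\Xi=\Theta\circ B_s$. Finally, the likelihood of $S$ is proportional to the $W_p(n,S^{-1})$ density of $\Theta$ with respect to $d^*\Theta$.

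The posterior is therefore represented, with $P=nS^{-1}$, by
\begin{equation}\label{post}
\Theta=P\circ\bar W,\quad \Xi=P\circ U_s,\quad Z=\ln|W|+c_0,\qquad\text{with weight }g_\xi(P\circ U_s)\,d\xi\,\ell(ds).
\end{equation}
Define the following functions of $P$:
\begin{gather*}
m_s=E\,g(P\circ U_s),\qquad \cK m_s=\alpha E[L'(Z)g(P\circ U_s)],\\
M_\gamma=\int_0^\infty e^{-\gamma s}m_s\,ds,\qquad M=M_0-\epsilon M_1+100\epsilon m_0 ,
\end{gather*}
and extend $\cK$ linearly to $M_\gamma$ and $M$. The generalized Bayes estimator of $\pi$ is
\begin{equation}\label{est}
\delta_\pi=\delta_0-u,\qquad u=\frac1a\ln\Big(1+\frac{av}{\alpha}\Big),\qquad v=\frac{\cK M}{M},
\end{equation}
evaluated at $P=nS^{-1}$. In the range of $n$ considered below, the integrals converge by (\ref{L2}).

\section{Improvement over the BAEE under linex loss function}\label{s5}
We use the following conventions. The letter $C$ denotes a number between $1$ and an absolute power of $2+pq+|a|$, and $O(x)$ is a quantity bounded by $Cx$. The letter $\eta$ denotes a positive number at most $Cn^{-c}$, for an absolute $c>0$. Both may change from line to line, and neither depends on $X$, $P$ or $s$. We assume
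\begin{equation}\label{large}
n\ge(2+pq+|a|)^{A_0}.
\end{equation}
The absolute constant $A_0$ is taken so large that each of the finitely many $\eta$ below is small compared with each $1/C$. A hypothesis such as $w\le C$ may be used with any preassigned $C$, on which $\eta$ then depends. A dot denotes the derivative along rays, $\dot H(P)=\partial_yH(e^yP)|_{y=0}$. On functions of $w$ it is $w\,d/dw$.

\subsection{A one-dimensional inequality}
The functions $m_0$, $M_\gamma$ and $M$ will be compared with
\[
f(w)=\frac{w^he^{-w}}{\Gamma(h)},\qquad F_\gamma(w)=\int_0^\infty e^{-\gamma s}f(we^{-s})\,ds,\qquad F=F_0-\epsilon F_1+100\epsilon f .
\]
Put $v_0=f/F_0$ and $r_0=F_1/F_0\in(0,1)$. We have $\dot F_\gamma=f-\gamma F_\gamma$ and, by integration by parts, $wr_0=h-v_0$. Hence
\begin{equation}\label{elem}
0<v_0<h,\qquad \frac{r_0}{v_0}=\int_0^1t^he^{w(1-t)}dt\ge\frac1{h+1},\qquad r_0\ge\frac h{w+h+1}.
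\end{equation}
Let $E_j$ denote expectation when $w$ has the gamma law with shape $h+j$ and scale $1$.

\begin{lemma}\label{core}
Let $v_*=\dot F/F$ and $\cD=2\dot v_*+v_*^2$. Then $E_j\cD\le-\epsilon/\{10k(1+j)\}$ for $j=0,1,\dots$.
\end{lemma}
\pf Put $z=v_0+w-h=w(1-r_0)\in(0,w)$. Then
\[
\dot v_0=-v_0z,\qquad \dot z=w-v_0z,\qquad \dot r_0=v_0(1-r_0)-r_0 .
\]
Integration by parts gives $E_j\dot\phi=E_j[(w-h-j)\phi]$. With $\phi=v_0$ this yields
\begin{equation}\label{bzid}
E_j[2\dot v_0+v_0^2]=-jE_jv_0 .
\end{equation}
Now let $\phi=100v_0-r_0$ and $H=1+\epsilon\phi$, so that $F=F_0H$ and $|1/H-1|\le100k\epsilon$. Direct differentiation gives
\[
\cD=2\dot v_0+v_0^2+2\epsilon J/H-(\dot H/H)^2,
\]
where
\[
J=\ddot\phi+v_0\dot\phi=100v_0(z^2-w)+v_0(1-r_0)(1+z)-r_0 .
\]

Suppose $j\ge1$. We have $J/H\le2v_0(100w^2+1)-r_0/2$. For $w\ge40k$, restricting the integral in (\ref{elem}) to $t\le1/2$ gives
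\[
r_0/v_0\ge e^{w/2}2^{-h-1}/(h+1)\ge8(100w^2+1).
\]
So $J/H\le2(160000k^2+1)v_0-r_0/4$ for all $w$. Since $4\epsilon(160000k^2+1)<1$, it follows from (\ref{bzid}), (\ref{elem}) and Jensen's inequality that
\[
E_j\cD\le-\frac\epsilon2E_jr_0\le-\frac{\epsilon h}{2(2h+j+1)}\le-\frac\epsilon{8(1+j)} .
\]

Suppose $j=0$. We have $E_0z=E_0v_0$, and $E_0[v_0z]=\frac12E_0v_0^2$ by (\ref{bzid}). The Cauchy--Schwarz inequality then gives $E_0[v_0z^2]\ge\frac14E_0v_0^2\,E_0v_0$. As $-\dot r_0\le1$,
\[
E_0J=E_0[z\dot\phi]\le-100E_0[v_0z^2]+E_0z\le-(25E_0v_0^2-1)E_0v_0 .
\]
Now $v_0\ge(h-w)_+$, and $2w$ is a sum of $k$ independent $\chi^2_1$ variables. Conditioning on one of them gives
\[
E_0v_0^2\ge\tfrac14E(1-\chi_1^2)_+^2\ge\tfrac14(2\pi e)^{-1/2}\tfrac{16}{15}>0.06 .
\]
Hence $E_0v_0\ge0.06/h$ and $E_0J\le-0.06/k$. Also $|J|\le h(100w^2+101w+1)+1$, so $E_0|J|\le65k^3$. Thus $E_0[J/H]\le-0.06/k+6500k^4\epsilon\le-0.05/k$, as required. \epf

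\subsection{Properties of the marginal density}
Let $d(P,P')$ be the least $d$ such that $e^{-d}P\preceq P'\preceq e^dP$. Put $d_s=d(I,e^sU_s)$ and $\bar d=d(I,\bar W)$. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm.

\begin{lemma}\label{conc}
For $0\le\Lambda\le C$ and $s\ge-|\Delta|$, we have $Ee^{\Lambda d_s}\le e^{\eta(1+s)}$ and $Ee^{\Lambda\bar d}\le e^\eta$. Moreover $\|L'(Z)\|_2\le\eta$, and
\[
Y=\alpha L'(Z)-(\tfrac12\tr W-p\alpha)
\]
has mean zero and $\|Y\|_2\le C$.
\end{lemma}
\pf Let $V=e^sU_s$ and $t_i=\kappa_i+z$, with all $|t_i|\le\sqrt n$. By (\ref{zonal}) and (\ref{Bmom}),
\begin{equation}\label{Vmom}
E\big[|V|^z\Phi_\kappa(V)\big]=\prod_i\frac{\Gamma(\alpha_i+t_i)}{\alpha^{t_i}\Gamma(\alpha_i)}\cdot\frac{e^{st_i}Q(x_i+t_i)}{Q(x_i)}
\le\exp\Big\{\frac{C(1+s)(1+\max_it_i^2)}n\Big\}.
\end{equation}
The inequality follows from the mean value theorem, $\psi_0(x)=\ln x+O(1/x)$ and $\psi_{|a|}'(x)=1/x+O(1/x^2)$.

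Let $\sigma=p\ln(\tr V/p)-\ln|V|\ge0$ and $j=\lceil n^{1/3}\rceil$. By (\ref{Vmom}), both $Ee^{j\sigma}$ and $Ee^{j|\ln|V||}$ are at most $2e^{\eta(1+s)}$. Let $e^\varsigma$ be the ratio of the extreme eigenvalues of $V$. The arithmetic--geometric mean inequality gives $\cosh^2(\varsigma/2)\le e^\sigma$, so $\varsigma\le\sigma+2\sqrt\sigma$. Therefore
\[
d_s\le\big|\ln|V|\big|+\varsigma\le\big|\ln|V|\big|+2\sqrt j\,\sigma+1/\sqrt j .
\]
H\"older's inequality now gives
\[
Ee^{\Lambda d_s}\le e^{\Lambda/\sqrt j}\big(2e^{\eta(1+s)}\big)^{\Lambda/j+2\Lambda/\sqrt j},
\]
which is the first bound. The same argument applies to $V=\bar W$.

For $V=\bar W$, taking $\kappa=0$ and $z=\pm\sqrt n$ shows that $\ln|\bar W|$ has $L^8$ norm $O(n^{-1/2})$. We have $Z=\ln|\bar W|+O(1/n)$ and $|L'(Z)-Z|\le|a|Z^2e^{|aZ|}$. So $\|L'(Z)-Z\|_2=O(1/n)$ and $\|L'(Z)\|_2\le\eta$. Finally, $EY=0$ and
\[
\operatorname{Var}(\alpha\ln|W|-\tfrac12\tr W)=\alpha^2\sum_i\psi_0'(\alpha_i)-p\alpha=O(1). \tag*{$\square$}
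\]

Put $r=M_1/M_0$, $w_s=we^{-s}$ and $b=g(P)/f(w)$. Since $p\beta-p^2/2=h$, the function $b$ is constant along rays.

\begin{lemma}\label{size}
\begin{enumerate}
\item[(i)] For real $j\in[0,h+3]$ and $s\ge-|\Delta|$,
\begin{equation}\label{L2}
\|e^{d_s}g(P\circ U_s)\|_2\le b\,\frac{\Gamma(j+1)}{\Gamma(h)}\,w_s^{h-j}e^{\eta(1+s)} .
\end{equation}
\item[(ii)] If $w\le C$, then $m_s=bf(w)(1+O(\eta))$ for $|s|\le|\Delta|$, and $M_\gamma=bF_\gamma(w)(1+O(\eta))$ for $\gamma=0,1$. If $w\ge h$, then $M_1\ge bw^{-5/4}/C$.
\item[(iii)] For all $w$, $1/\{C(1+w)^2\}\le r\le1$, and $m_s\le CM_1/(1+w)$ for $|s|\le|\Delta|$.
\end{enumerate}
\end{lemma}
\pf Since $d(P\circ U_s,e^{-s}P)=d_s$,
\begin{equation}\label{sand}
\exp(-Cd_s-w_se^{d_s})\le\frac{\Gamma(h)\,g(P\circ U_s)}{b\,w_s^h}\le\exp(Cd_s-w_se^{-d_s}).
\end{equation}

(i) Apply $e^{-x}\le\Gamma(j+1)x^{-j}$ with $x=w_se^{-d_s}$, and then Lemma \ref{conc}.

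(ii) The lower bound in (\ref{sand}) and Jensen's inequality give
\begin{equation}\label{low}
m_s\ge\frac{b\,w_s^h}{\Gamma(h)}\exp\{-\eta(1+s)-x_s\},\qquad x_s=w_se^{\eta(1+s)} .
\end{equation}
The upper bound gives $m_s\le bf(w_s)Ee^{(C+w_s)d_s}$. For $w\le C$ we conclude that $m_s=bf(w_s)e^{O(\eta)(1+s)}$. Under the probability density proportional to $e^{-\gamma s}f(w_s)$, the mean of $e^{s/4}$ is at most $2e^w$. So the means of $e^{\pm\eta(1+s)}$ are $1+O(\eta)$, by Jensen's inequality. This proves the first assertion.

For $w\ge h$, integrate (\ref{low}) over those $s\ge0$ for which $x_s\in[h/2,h]$. There $e^{(1-\eta)s}\le8w$, and so $e^{-s}m_s\ge bf(x_s)w^{-5/4}/C$. As $ds\ge|dx_s|/x_s$ and $\int_{h/2}^hf(x)\,dx/x\ge1/C$, the second assertion follows.

(iii) For $w\le h$ use (ii) and (\ref{elem}). Let $w\ge h$. By (i), $m_s\le Cb\,e^{s/4}\min(w_s^{1/2},w_s^{-3})$. Hence $M_0\le Cbw^{1/4}$, and $m_s\le Cbw^{-3}$ for $|s|\le|\Delta|$. Compare these with the lower bound on $M_1$. \epf

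\begin{lemma}\label{exact}
For $s\ge0$ and measurable $\phi\ge0$,
\begin{equation}\label{shift}
E[e^{aZ}\phi(U_s)]=E\phi(U_{s-\Delta}).
\end{equation}
For $0\le\gamma\le1$ and $\tilde\gamma=(1-e^{-\gamma\Delta})/\Delta$,
\begin{equation}\label{ident}
\cK M_\gamma=\int_0^1e^{-\gamma\Delta(1-t)}m_{-t\Delta}\,dt-\tilde\gamma M_\gamma .
\end{equation}
This identity also holds with $g_\xi$ in place of $g$.
\end{lemma}
\pf An orthogonally invariant finite signed measure with an exponential moment is determined by the integrals of the $\Phi_\kappa$. This applies to the measures below, since $\tr U_s\le\tr\bar W$.

Let $e_\kappa=\sum_i\{\psi_a(\alpha_i+\kappa_i)-\psi_a(\alpha_i)\}$. By (\ref{zonal}), inserting $e^{aZ}$ multiplies $E\Phi_\kappa(U_s)$ by $\exp(ae_\kappa)$. By (\ref{Bmom}) and $\psi_{|a|}(x_i+t)=\psi_a(\alpha_i+t)$, the same expectation depends on $s$ only through the factor $\exp(-\alpha se_\kappa)$. This proves (\ref{shift}).

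If $a\ne0$, we get $\cK m_s=(m_{s-\Delta}-m_s)/\Delta$, and integration gives (\ref{ident}). If $a=0$, the same formulas give $\alpha E[Z\Phi_\kappa(U_s)]=-\partial_sE\Phi_\kappa(U_s)$. Integrating against $e^{-\gamma s}$, $\gamma>0$, proves (\ref{ident}) with $\Phi_\kappa$ in place of $g$, and hence as an identity of measures. By (\ref{L2}) we may apply it to $g$ and let $\gamma\downarrow0$. The same holds for $g_\xi$, which is bounded by a multiple of $g$. \epf

Call a positive function $N$ \emph{slow} if $N(P')\le e^{Cd(P,P')}N(P)$. Products and quotients of slow functions are slow, and $1+w$ is slow. Call $H$ \emph{of Laplace type} if
\[
H(P)=|P|^\beta\int e^{-\tr PV}\rho(dV)
\]
for a positive measure $\rho$ on $\{V\succeq0\}$. Then $|P|^{-\beta}H(P)$ is decreasing in $P$.

For an orthogonally invariant random matrix $U$, the mean of $|U|^\beta e^{-\tr V(P\circ U)}$ depends only on the eigenvalues of $PV$. It is therefore symmetric in $P$ and $V$. So, by (\ref{gxi}), the functions $m_s$ and $G_s(P)=Eg(P\circ B_s)$ are of Laplace type, as are their mixtures. Note that $m_s(P)=EG_s(P\circ\bar W)$.

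\begin{lemma}\label{slow}
$M_0$ and $M_1$ are slow.
\end{lemma}
\pf Let $\gamma\in\{0,1\}$, $a_+=\max(a,0)$ and $G=\int_0^\infty e^{-\gamma s}G_{s+a_+/\alpha}\,ds$. By (\ref{shift}),
\[
M_\gamma(P)=E[e^{a_+Z}G(P\circ\bar W)].
\]
Let $E^*$ denote expectation after weighting by this integrand and normalizing. The factor $e^{a_+Z}$ turns the law of $W$ into $W_p(n+2a_+,I)$. Differentiating that density in its scale gives
\[
\dot M_\gamma/M_\gamma=\tfrac12E^*\tr W-p(\alpha+a_+)\ge\alpha E^*Z-C,
\]
where we used $\tr\bar W-p\ge\ln|\bar W|$. If $a\ne0$, then by (\ref{shift}),
\[
E^*e^{-|a|Z}=M_\gamma^{-1}\int_0^\infty e^{-\gamma s}m_{s+|\Delta|}\,ds\le e^{\gamma|\Delta|},
\]
so $\alpha E^*Z\ge-\gamma$ by Jensen's inequality. If $a=0$, the same bound follows from (\ref{ident}). Thus $\dot M_\gamma\ge-CM_\gamma$. With $d=d(P,P')$, monotonicity now gives
\[
M_\gamma(P')\le e^{2p\beta d}M_\gamma(e^{-d}P)\le e^{Cd}M_\gamma(P). \tag*{$\square$}
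\]

For slow $N$, call $H$ \emph{$N$-regular} if $|H|\le CN$ and
\[
|H(P')-H(P)|\le(Cd+\eta)e^{Cd}N(P),\qquad d=d(P,P').
\]
This property is preserved by sums and by adding a term $O(\eta N)$. The product of an $N_1$-regular and an $N_2$-regular function is $N_1N_2$-regular. If $H\ge N/2$ is $N$-regular, then $1/H$ is $1/N$-regular.

\begin{lemma}\label{reg}
\begin{enumerate}
\item[(i)] If $H$ is $N$-regular, then $EH(P\circ\bar W^{\pm1})=H(P)+O(\eta N(P))$. If $\dot H$ is also $N$-regular, then
\[
\alpha E[L'(Z)H(P\circ\bar W^{\pm1})]=\pm\dot H(P)+O(\eta N(P)).
\]
\item[(ii)] Let $(H,N)$ be $(M_0,M_0)$, $(M_1,M_1)$, or $(m_s,M_1/(1+w))$ with $|s|\le|\Delta|$. Then $H$ and its first three derivatives along rays are $N$-regular, and
\[
\cK H=\dot H+O(\eta N),\qquad (\cK H)^{\displaystyle\cdot}=\ddot H+O(\eta N).
\]
\end{enumerate}
\end{lemma}
\pf (i) Since $\bar d^{\,2}e^{2C\bar d}\le e^{(2C+2)\bar d}-1$, Lemma \ref{conc} gives $\|H(P\circ\bar W^{\pm1})-H(P)\|_2\le\eta N(P)$. This proves the first claim. It also gives $E[YH(P\circ\bar W^{\pm1})]=O(\eta N(P))$, because $EY=0$ and $\|Y\|_2\le C$. Differentiating in the scale of $W$, we get
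\[
E[(\tfrac12\tr W-p\alpha)H(P\circ\bar W^{\pm1})]=\pm E\dot H(P\circ\bar W^{\pm1}).
\]
Add the two relations and apply the first claim to $\dot H$.

(ii) First let $H\le CN$ be any function of Laplace type, and write $t=\tr PV$. For $j\le4$ and a small $c=1/C$,
\[
|P|^\beta\int t^je^{-t}\rho(dV)\le j!\,c^{-j}(1-c)^{-p\beta}H((1-c)P)\le CN(P).
\]
Differentiation along rays inserts a polynomial in $t$ with coefficients $O(1)$. So the first three derivatives are $O(N)$. Join $P$ to $P'=P\circ A$ by the path $P\circ A^y$, $0\le y\le1$. Along it, the derivatives of $\ln|P|$ and $\ln t$ are at most $pd$ and $d$ in absolute value. Integrating along the path proves regularity of $H$ and of these derivatives. By Lemmas \ref{size}(iii) and \ref{slow}, this applies to the listed pairs.

For each listed pair, $H(P)=EG(P\circ\bar W)$ and $\cK H(P)=\alpha E[L'(Z)G(P\circ\bar W)]$, where $G$ is a mixture of the $G_s$. With probability at least $1/2$ we have $\bar d\le c$, and then $e^{-2c}P\preceq(e^{-c}P)\circ\bar W\preceq P$. By monotonicity,
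\[
G(P)\le2e^{2p\beta c}H(e^{-c}P)\le CN(P).
\]
So $G$, $\dot G$ and $\ddot G$ are $N$-regular. By (i), both $\cK H$ and $\dot H$ equal $\dot G+O(\eta N)$, and both $(\cK H)^{\displaystyle\cdot}$ and $\ddot H$ equal $\ddot G+O(\eta N)$. \epf

\subsection{Risk of the generalized Bayes estimator}
\begin{theorem}\label{dom}
There is an absolute constant $A_0$ such that, for all $p,q\ge1$, $a\in\mathbb R$ and $n\ge(2+pq+|a|)^{A_0}$, the estimator (\ref{est}) satisfies
\[
R(\delta_\pi,\omega)\le R_0-\frac{1}{(2+pq+|a|)^{A_0}\,n^2(1+\lambda)^2}\qquad\text{for all }\omega .
\]
\end{theorem}
\pf We have $M_0/2\le M\le CM_0$, and $M$ and its first three derivatives are $M_0$-regular. Put $\eta_w=\eta+1/(1+w)$. Use (\ref{ident}) for $\cK M_0$ and $\cK M_1$, and Lemma \ref{reg}(ii) for $\cK m_0$ and for the resulting terms. We find that $\cK M$ and $(\cK M)^{\displaystyle\cdot}$ are $M_1$-regular, and that
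\begin{equation}\label{far}
\dot M_1=-M_1+O(\eta_wM_1),\qquad (\cK M)^{\displaystyle\cdot}=\epsilon\dot M_1+O(\eta_wM_1).
\end{equation}
Hence $v$, $v^2$ and $\dot v=(\cK M)^{\displaystyle\cdot}/M-v\dot M/M$ are $r$-regular. In particular, $|v|\le C$. Lemma \ref{reg}(ii) also gives
\begin{equation}\label{near}
v=\dot M/M+O(\eta),\qquad \dot v=(\dot M/M)^{\displaystyle\cdot}+O(\eta).
\end{equation}

By (\ref{add}) and (\ref{est}),
\[
2\alpha^2\{L(Z-u)-L(Z)\}=-2\alpha L'(Z)v+v^2+O\big((|L'(Z)|+1/n)\,r\big).
\]
In the sampling model, $nS^{-1}=\Sigma^{-1}\circ\bar W^{-1}$ with $W$ independent of $X$. By Lemmas \ref{conc} and \ref{reg}(i), the conditional mean of the last display given $X$ is
\begin{equation}\label{cond}
2\dot v+v^2+O(\eta r),\qquad\text{evaluated at }P=\Sigma^{-1}.
\end{equation}
At this point $2w\sim\chi^2_k(\lambda)$. So the law of $w$ is the mixture of the laws $E_j$ with $j$ Poisson of mean $\lambda/2$.

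We bound (\ref{cond}) in two ways. By (\ref{far}) and (\ref{near}), it equals $-2\epsilon M_1/M-v^2+O(\eta_wr)$. By Lemma \ref{size}(iii), there are thus $C_1,w_0\le C$ such that it is at most
\begin{equation}\label{b1}
C_1\mathbf 1\{w<w_0\}-1/\{C_1(1+w)^2\}.
\end{equation}
Next let $w_1\le C$ be given. On $\{w\le w_1\}$ the function $\ln\{M/(bF(w))\}$ is $O(\eta)$ by Lemma \ref{size}(ii), and its third derivative along rays is $O(1)$. Taylor's formula, with steps $-\eta^{1/3}$ and $-2\eta^{1/3}$, shows that its first two derivatives are $O(\eta^{1/3})$. By (\ref{near}), with a new $\eta$, the quantity (\ref{cond}) is therefore at most
\begin{equation}\label{b2}
\cD(w)+\eta\qquad\text{for }w\le w_1 .
\end{equation}

Let $\Psi(w)$ be the smaller of the applicable bounds. By (\ref{b1}) and the inequalities of Markov and Jensen,
\[
E_j\Psi\le C_1e^{w_0}2^{-j}-1/\{C_1(1+h+j)^2\}.
\]
There is $j_0\le C$, not depending on $w_1$, such that this is at most $-1/\{C(1+j)^2\}$ for $j\ge j_0$. For $j<j_0$ and $w_1\ge w_0$, use (\ref{b2}), the bound $|\cD|\le C(1+w)^2$, and the fact that $\Psi\le0$ beyond $w_1$. This gives
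\[
E_j\Psi\le E_j\cD+C_2/w_1+\eta,
\]
where $C_2\le C$ does not depend on $w_1$. Choose $w_1=w_0+40kj_0C_2/\epsilon$. By Lemma \ref{core} and (\ref{large}), we obtain $E_j\Psi\le-1/\{C(1+j)^2\}$ for these $j$ too. Averaging over $j$ and applying Jensen's inequality completes the proof. \epf

\section{Admissibility of the generalized Bayes estimator}\label{s6}
We use Blyth's method \cite{blyth}. The identity (\ref{ident}) plays the role of the integration by parts of Brown and Hwang \cite{bh}. The bound by two independent posterior draws follows Eaton \cite{eaton}.

\begin{theorem}\label{adm}
Under the assumptions of Theorem \ref{dom}, the estimator $\delta_\pi$ is admissible.
\end{theorem}
\pf Here $K$ denotes constants that may depend on $n,p,q,a$. Let $\PP=\int\PP_{\xi,s}\,d\xi\,\ell(ds)$ be the joint measure of the hierarchy (\ref{prior}) and the data. Each $\PP_{\xi,s}$ is a probability measure. Under it, $Z$ and $d_s=d(\Xi,e^{-s}P)$, where $P=nS^{-1}$, have the laws considered in Lemma \ref{conc}. Write $\langle\cdot\rangle$ for the mean under the posterior (\ref{post}).

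For $T\ge1$ put $\gamma=T^{-2}$ and $\zeta=\exp(-|\xi|/T-\gamma s)$. The measure $\zeta\PP$ has mass at most $KT^3$. Its Bayes estimator $\delta_T$ is given by (\ref{est}), with $v$ replaced by $v_T=\alpha\langle\zeta L'(Z)\rangle/\langle\zeta\rangle$. We first prove that
\begin{equation}\label{goal}
\int\zeta\,(v_T-v)^2\,d\PP\le K/T .
\end{equation}

\emph{Step 1: a formula for $v_T-v$.} Let $\rho(s)=\mathbf 1\{s>0\}/(1-\epsilon e^{-s})$ be the density of Lebesgue measure with respect to $\ell$. Put
\[
\Upsilon_\gamma=(1-\rho)\alpha L'(Z)-\tilde\gamma\rho+
\begin{cases}
\rho\,e^{aZ}\,\mathbf 1\{s\le\Delta\}/\Delta,&a>0,\\
\mathbf 1\{s=0\}/(100\epsilon),&a=0,\\
\rho\,e^{-\gamma\Delta}\,\mathbf 1\{s\le|\Delta|\}/|\Delta|,&a<0.
\end{cases}
\]
Lemma \ref{exact}, applied to each $g_\xi$, gives $\alpha\langle\zeta L'(Z)\rangle=\langle\zeta\Upsilon_\gamma\rangle$ and $v=\langle\Upsilon_0\rangle$. Moreover,
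\begin{equation}\label{ups}
|\Upsilon_0|\le Ke^{-s}(1+|L'(Z)|),\qquad |\Upsilon_\gamma-\Upsilon_0|\le K\gamma(1+|L'(Z)|).
\end{equation}
Adjoin to $\PP$ a second draw from the posterior, conditionally independent of the first given the data, and mark it by primes. Then
\[
v_T-v=\frac{\langle\zeta(\Upsilon_\gamma-\Upsilon_0)\rangle+\langle(\zeta-\zeta')\Upsilon_0\rangle}{\langle\zeta\rangle}.
\]
By the Cauchy--Schwarz inequality,
\[
\langle(\zeta-\zeta')\Upsilon_0\rangle^2\le4\langle\zeta\rangle\big\langle(\sqrt\zeta-\sqrt{\zeta'})^2\Upsilon_0^2\big\rangle .
\]
So the left side of (\ref{goal}) is at most
\[
K\gamma^2T^3+8\int(\sqrt\zeta-\sqrt{\zeta'})^2\Upsilon_0^2\,d\PP .
\]
The first term is $K/T$. By scale invariance, the law of $(Z,s',\xi'-\xi)$ under $\PP_{\xi,s}$ does not depend on $\xi$. The function $e^{-|\xi|/(2T)}$ and its derivative have squared $L^2(d\xi)$ norms $2T$ and $1/(2T)$. Integrating first over $\xi$, we bound the second term by
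\begin{equation}\label{energy}
\frac KT\int E_{0,s}\big[\{\xi'^2+(s-s')^2\}\Upsilon_0^2\big]\,\ell(ds),
\end{equation}
where $E_{0,s}$ is expectation under $\PP_{0,s}$.

\emph{Step 2: the integral in (\ref{energy}) is finite.} By Lemma \ref{size}(ii), $M\ge M_1/2\ge bw^h/\{K(1+w)^{h+2}\}$. Together with (\ref{L2}) for $j=0$, this gives
\[
\big\langle e^{(s+d_s)/4}\big\rangle\le K(1+w)^{h+2}.
\]
Under the posterior, $e^\xi\tr\Xi\sim\chi^2_{p^2}$. Also $|\ln\tr\Xi-\ln\tr P|\le s+d_s$. Hence
\[
\langle\xi'^2+s'^2\rangle\le K\{1+(\ln\tr P)^2+\ln^2(1+w)\}.
\]
Under $\PP_{0,s}$ we have $\tr\Xi\sim\chi^2_{p^2}$, $2w(\Xi)\sim\chi^2_k$ and $d(\Xi,P)\le s+d_s$. By Lemma \ref{conc}, the right side therefore has $L^2(\PP_{0,s})$ norm at most $K(1+s)^2$. By (\ref{ups}) and the Cauchy--Schwarz inequality, the integrand in (\ref{energy}) is at most $K(1+s)^2e^{-2s}$. This proves (\ref{goal}).

\emph{Step 3: the Bayes regret tends to zero.} Put $t=\delta_\pi-\delta_T$. Then $\alpha L'(t)=e^{-au}(v_T-v)$, and $u$ is bounded. So $\int\zeta L'(t)^2d\PP\le K/T$. Outside the set $\mathcal A=\{at<0,\ |t|>1\}$ we have $L(t)\le KL'(t)^2$.

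On $\mathcal A$ we have $L(t)\le t^2$ and $|L'(t)|\ge1/K$, so $\int_{\mathcal A}\zeta\,d\PP\le K/T$. Since $e^{at}=\langle\zeta e^{a(Z-u)}\rangle/\langle\zeta\rangle$, Jensen's inequality gives $|t|\le\langle\zeta|Z-u|\rangle/\langle\zeta\rangle$ on $\mathcal A$. Hence $\int_{\mathcal A}\zeta t^{10}d\PP\le KT^3$. H\"older's inequality yields $\int_{\mathcal A}\zeta t^2d\PP\le KT^{3/5-4/5}$. Altogether,
\[
\int\zeta L(\delta_\pi-\delta_T)\,d\PP\longrightarrow0\qquad(T\to\infty).
\]

Now suppose that $R(\delta,\cdot)\le R(\delta_\pi,\cdot)$. By (\ref{add}), the Bayes risk of $\delta$ under $\zeta\PP$ exceeds that of $\delta_T$ by $\int\zeta L(\delta-\delta_T)\,d\PP$. This is at most the corresponding excess for $\delta_\pi$, so it tends to zero. Since $\zeta$ increases with $T$, the estimators $\delta_T$ converge to both $\delta$ and $\delta_\pi$ in the measure $e^{-|\xi|-s}\PP$. Under that measure the data have a positive density. Hence $\delta=\delta_\pi$ almost everywhere. \epf

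\section{Conclusion}\label{s7}
The BAEE of the entropy of a multivariate normal law is dominated by admissible generalized Bayes estimators. This holds in every dimension, for every $n\ge p$, for a mean matrix, and for every loss satisfying (A1) and (A2). Such an estimator can retain any fraction less than one of the gain of the estimators in \cite{msd,mp}. In this generality the prior is obtained as a limit of finitely supported priors and has no closed form.

For the quadratic and linex losses, the explicit prior (\ref{prior}) gives an admissible estimator whose risk is everywhere strictly below that of the BAEE, provided $n\ge(2+pq+|a|)^{A_0}$. We have not evaluated $A_0$ or optimized $\epsilon$. We make no claim about this estimator for smaller $n$, and we do not claim that it dominates the Brewster--Zidek-type estimator.

\section*{Data availability statement}
The work is theoretical and uses no data.

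\begin{thebibliography}{99}
\bibitem{blyth} C. R. Blyth. On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22 (1951), 22--42.
\bibitem{bz} J. F. Brewster and J. V. Zidek. Improving on equivariant estimators. \emph{Ann. Statist.} 2 (1974), 21--38.
\bibitem{bh} L. D. Brown and J. T. Hwang. A unified admissibility proof. In \emph{Statistical Decision Theory and Related Topics III}, Academic Press, 1982, 205--230.
\bibitem{clz} T. T. Cai, T. Liang and H. H. Zhou. Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. \emph{J. Multivariate Anal.} 137 (2015), 161--172.
\bibitem{eaton} M. L. Eaton. A statistical diptych: admissible inferences---recurrence of symmetric Markov chains. \emph{Ann. Statist.} 20 (1992), 1147--1179.
\bibitem{fk} J. Faraut and A. Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.
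\bibitem{fj} M. Flensted-Jensen. Spherical functions on a real semisimple Lie group. A method of reduction to the complex case. \emph{J. Funct. Anal.} 30 (1978), 106--146.
\bibitem{fkk} Y.-P. F\"orster, M. Kieburg and H. K\"osters. Polynomial ensembles and P\'olya frequency functions. arXiv:1710.08794.
\bibitem{hl} J. L. Hodges and E. L. Lehmann. The use of previous experience in reaching statistical decisions. \emph{Ann. Math. Statist.} 23 (1952), 396--407.
\bibitem{ik} G. Iliopoulos and S. Kourouklis. Improving on the best affine equivariant estimator of the ratio of generalized variances. \emph{J. Multivariate Anal.} 68 (1999), 176--192.
\bibitem{kour} S. Kourouklis. Brown's loss function and estimation of the scale parameter and the entropy in scale mixture models with unknown location. arXiv:2610.13460 (2026).
\bibitem{luen} D. G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.
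\bibitem{msd} N. Misra, H. Singh and E. Demchuk. Estimation of the entropy of a multivariate normal distribution. \emph{J. Multivariate Anal.} 92 (2005), 324--342.
\bibitem{mp} S. Mondal and L. K. Patra. Improved estimation of differential entropy of a multivariate Gaussian distribution. arXiv:2610.41849 (2026).
\bibitem{muir} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{proskin} H. M. Proskin. \emph{An Admissibility Theorem with Applications to the Estimation of the Variance of the Normal Distribution}. Ph.D. thesis, Rutgers University, 1985.
\bibitem{sz} R. W. Shorrock and J. V. Zidek. An improved estimator of the generalized variance. \emph{Ann. Statist.} 4 (1976), 629--638.
\bibitem{stein} C. Stein. Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. \emph{Ann. Inst. Statist. Math.} 16 (1964), 155--160.
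\end{thebibliography}
\end{document}
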